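# Is One Seed per Model Size Enough? Comparing Scaling Curves at the Instance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

To count the instances on which a larger model is worse, current methods pretrain each size several times. We show that neighboring sizes can replace these replicates. Suppose that $K$ sizes are trained independently, once each, and that every instance's accuracy changes by at most a known $h\ge 1/K$ between adjacent sizes. With $N$ instances, we lower-bound the decaying fraction between any two sizes while resolving accuracy gaps of order
$$h+(h/\log^2N)^{1/3}.$$
The bound holds in expectation under arbitrary dependence between instances, and with high probability for independent instances. For high-probability bounds and the worst pair of sizes, no fixed allocation of $K$ runs improves this rate. In expectation, we also recover the distribution of entire scaling curves, to within $h$ times a polylogarithm of $K$ at every size. For curves of bounded variation, which may jump, we recover averages over $n$ consecutive sizes to within a polylogarithm of $K$ divided by $n$.

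## 1 Introduction

Zhong et al. (2021) asked whether larger language models are better on every instance. A single prediction is too noisy to answer this, so they defined instance accuracy as an expectation over seeds and pretrained ten models per size. Their random baseline lower-bounds, in expectation, the fraction of *decaying* instances, on which the larger model is less accurate. They later observed that two seeds would have been enough to detect decay, and they left comparisons of many sizes to future work.

However, model families are usually released with one run per size. Can we separate decay from seed noise when no size is ever repeated? And if we may choose how to spend $K$ runs, should we repeat any size at all?

Prior work relies on repetition. With $n$ tosses of each of many coins, the distribution of their biases can be learned to Wasserstein error $1/n$, although each bias is only known to $n^{-1/2}$ (Tian et al., 2017). With $N$ coins and $n$ at most a small power of $N$, the optimal error has order $1/n+(n\log N)^{-1/2}$ (Vinayak et al., 2019a). The closest work to ours, Vinayak et al. (2019b), obtains this rate for the change in bias between two conditions. Brennan et al. (2020) lower-bound the number of large effects, and Lee and Kennedy (2026) study smooth populations of biases. The binomial results all need repeated tosses with the *same* bias.

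Using neighbors as replicates is a classical way to estimate second moments (von Neumann, 1941; Rice, 1984), and Hall et al. (2008) fit latent Gaussian curves to binary trajectories. Without a parametric model, however, fine resolution requires moments of high order. Their estimators have exponentially large coefficients, which can amplify the differences between neighbors.

We control this amplification and obtain three results.

- **One seed per size suffices for smooth curves.** If accuracy moves by at most a known $h\ge1/K$ per size, we resolve decay at gaps of order $h+(h/\log^2N)^{1/3}$ (Theorem 1). Combining the rates above with the best replicated design gives $\sqrt h+(h/\log N)^{1/3}$.
- **This design is optimal.** For independent instances and the worst pair of sizes, no fixed allocation of $K$ runs does better by more than a constant factor (Theorem 2).
- **All sizes can be compared at once.** In expectation, we recover the distribution of whole curves, the "learning profiles" of Kaplun et al. (2022). This holds pointwise for smooth curves and on windows for curves of bounded variation (Theorem 3).

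For example, take $h=1/K$ and unlimited instances. One run per size then resolves gaps of order $1/K$ between *every* pair of sizes. The binomial methods attain this order for a single pair by spending all $K$ runs on it.

## 2 Models, Predictions, and Scaling Curves

There are $K\ge2$ model sizes and $N\ge3$ instances. Each size is trained once, with independent randomness. The outcome of size $s$ on instance $i$ is $X_i^s\in[0,1]$. It may be 0/1 correctness, or the average correctness of several finetuning runs that share one pretrained model. The *scaling curve* of instance $i$ is
$$p_i=(p_i^1,\dots,p_i^K),\qquad p_i^s:=\mathbb E[X_i^s].$$
Outcomes on different instances may be dependent unless we say otherwise.

For two sizes $s<s'$, let $\Delta_i=p_i^{s'}-p_i^s$ and
$$\mathrm{Decay}(\delta):=\frac1N\sum_i\mathbf 1[\Delta_i<-\delta].$$
The decaying fraction of Zhong et al. is $\mathrm{Decay}(0)$.

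**Curve classes.** Some assumption is necessary, because any observed 0/1 sequence could be the true curve of a noiseless instance. We consider
$$\mathrm{Smooth}(h):=\{p\in[0,1]^K:\max_s|p^{s+1}-p^s|\le h\},\qquad 1/K\le h\le1,$$
$$\mathrm{BV}(V):=\Big\{p\in[0,1]^K:\sum_s|p^{s+1}-p^s|\le V\Big\},\qquad V\ge1.$$
Every monotone curve is in $\mathrm{BV}(1)$, and every U-shaped curve is in $\mathrm{BV}(2)$. The bounds $h$ and $V$ are given to the estimator. We assume nothing about how curves are distributed within a class.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We drop $i$ when discussing one instance.

## 3 Quantifying Decay without Replicates

A naïve approach averages each instance over $n$ nearby sizes. The bias has order $nh$ and the noise has order $n^{-1/2}$, which gives resolution $h^{1/3}$. We do better by estimating the population of instances directly. Define
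$$\rho:=h+(h/\log^2N)^{1/3}.$$

**Theorem 1.** *Suppose all curves lie in $\mathrm{Smooth}(h)$. Fix $s<s'$ and $0<\varepsilon\le1/2$, and put $\delta=C\rho\log^2(1/\varepsilon)$. There is a statistic $\hat D$, computed from one run per size, such that under any dependence between instances,*
$$\mathrm{Decay}(\delta)-2\varepsilon\ \le\ \mathbb E[\hat D]\ \le\ \mathrm{Decay}(0).$$
*If the instances are independent, then $\operatorname{Var}\hat D\le CN^{-1/2}$. In that case we can also estimate the empirical distribution function of the $\Delta_i$ with expected $L^1[-1,1]$ error at most $C(\rho+N^{-1/4})$.*

The right inequality says that $\hat D$ is valid in the same sense as the random baseline. The left says that it counts almost all instances that decay by more than $\delta$.

**Proof Sketch.** Call a polynomial *multi-affine* if it has degree at most one in each variable. By independence, such a polynomial satisfies $\mathbb E f(X)=f(p)$. We therefore seek a multi-affine approximation of $e^{tp^s}$ for $|t|$ as large as $c/\rho$.

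Write $p^s$ as a telescoping sum of differences between window averages, with window lengths $1,2,4,\dots$. The difference at length $n$ has size $O(nh)$, and about $n$ runs are available to estimate it. Hence each run carries only $O(|t|h)$ of the exponent, at every scale. We estimate each exponential by a product of truncated series over short blocks of neighbors, and the errors are summable over scales.

Finally, we replace $t$ by a derivative acting on a suitable density. This gives a signed density whose expectation is a probability density concentrated near $\Delta$. Appendices A–C give the full proof. $\square$

### 3.1 Comparison with Replicated Seeds

The standard alternative trains $n$ seeds at every $n$-th size and interpolates. The rate of Vinayak et al. (2019b), plus the interpolation error, is $nh+1/n+(n\log N)^{-1/2}$. Table 1 reports its minimum over $n$.

| Method, using $K$ runs | Resolution | $h=1/K$, $N\to\infty$ |
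|---|---|---|
| Smooth each instance | $h^{1/3}$ | $K^{-1/3}$ |
| Replicate and interpolate | $\sqrt h+(h/\log N)^{1/3}$ | $K^{-1/2}$ |
| Theorem 1 | $h+(h/\log^2N)^{1/3}$ | $K^{-1}$ |

*Table 1: Resolution for the worst pair of sizes, up to constants. Smaller is better.*

Could a more careful analysis of some replicated design do better still? The next theorem rules this out.

**Theorem 2.** *There are absolute constants $c,N_0$ with the following property. Let $N\ge N_0$, and fix any allocation of $K$ independent runs among the $K$ sizes. There is a size $s'$ such that, for the pair $(1,s')$, no statistic $\hat L$ satisfies*
$$\mathbb P\Big[\mathrm{Decay}(c\rho)-\tfrac1{10}\le\hat L\le\mathrm{Decay}(0)\Big]\ge\tfrac23\tag{1}$$
*for every set of $N$ independent instances with 0/1 outcomes and curves in $\mathrm{Smooth}(h)$.*

**Proof Sketch.** Some window of sizes receives few runs. We place a bump of random height there, using two height distributions with many equal moments. Appendix D gives the details. $\square$

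In contrast, take $\varepsilon=1/50$ in Theorem 1. By Chebyshev's inequality, $\hat D-N^{-1/8}$ satisfies (1) with $C\rho$ in place of $c\rho$, for each pair of sizes, once $N$ exceeds an absolute constant. So the rate and the one-seed design are both optimal up to constant factors.

## 4 Comparing All Sizes at Once

Uniform improvement concerns the whole curve, so we next estimate the joint distribution of all $K$ accuracies. To allow jumps, we also use the norm
$$\|p\|_{\rm win}:=\max_{a\le b}\Big|\sum_{s=a}^bp^s\Big|.$$

**Theorem 3.** *Let $0<\varepsilon\le1/2$, and consider either setting:*

- *(a) the class $\mathrm{Smooth}(h)$, the norm $\|\cdot\|_\infty$, and $\delta=Ch\log^4(K/\varepsilon)$;*
- *(b) the class $\mathrm{BV}(V)$, the norm $\|\cdot\|_{\rm win}$, and $\delta=CV\log^5(K/\varepsilon)$.*

*There is a map from outcomes $x\in[0,1]^K$ to finite signed measures $Z_x$ on $\mathbb R^K$ with the following property. If $X$ has independent coordinates and its mean $p$ lies in the class, then $\mathbb E[Z_X]$ is a probability measure that gives mass at least $1-\varepsilon$ to $\{q:\|q-p\|\le\delta\}$.*

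**Proof Sketch.** We summarize the curve on dyadic windows and give each window its own runs. Each window yields a signed density with nonnegative expectation. Nonnegativity lets us multiply these densities without amplifying their errors. Appendix E gives the details. $\square$

For a nonempty set $\mathcal M$ of curves, let $\mathrm{Far}(r)$ be the fraction of instances whose curve is at distance more than $r$ from $\mathcal M$. Define
$$\hat D_{\mathcal M}:=\frac1N\sum_iZ_{X_i}\big(\{q:\operatorname{dist}(q,\mathcal M)>\delta\}\big)-\varepsilon.$$
If all curves lie in the class, Theorem 3 and the triangle inequality give
$$\mathrm{Far}(2\delta)-2\varepsilon\ \le\ \mathbb E[\hat D_{\mathcal M}]\ \le\ \mathrm{Far}(0)\tag{2}$$
under any dependence between instances.

**Is scaling uniformly beneficial?** Let $\mathcal M$ be the nondecreasing curves, and use setting (b). If larger models are uniformly better, every curve is automatically in $\mathrm{BV}(1)$. Then $\mathbb E[\hat D_{\mathcal M}]\le0$, with no smoothness assumption.

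If instead all curves lie in $\mathrm{BV}(V)$, then $\mathrm{Far}(2\delta)$ includes every instance whose average accuracy drops by more than $4\delta/n$ from some window of $n$ sizes to a later one of the same length. The windows may differ between instances. For fixed $V$ and $\varepsilon$, this threshold is $1/n$ up to logarithms, whereas the seed noise in a window average can be of order $n^{-1/2}$.

**Sharpness.** Setting (a) is optimal up to its logarithmic factor. The constant curve $1/2$ produces the same 0/1 outcome distribution as a curve with one entry changed at random to $1/2\pm h/2$.

## 5 Discussion and Future Directions

For smooth curves, neighboring sizes let us remove seed noise from the distribution of curves, down to the scale of a single step. We discuss three limits of this conclusion.

**Cost of Data.** Our results are theoretical, and we have not optimized the constants. At moderate $N$, the gain over smoothing each instance is a factor of $(\log N)^{2/3}$. Reaching resolution of order $h$ requires $\log N$ of order $1/h$, and Theorem 2 shows that this is unavoidable. Optimality counts runs rather than compute and concerns the worst pair of sizes. If only one pair matters and $N$ is moderate, replicating that pair is better.

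**Assumptions.** Every curve must lie in the stated class, and a curve outside it can cause a large bias. Adapting to an unknown $h$ is open. The runs must also be independent, so checkpoints of one run cannot serve as the sizes.

**Statistical Tools.** Shared seeds make instances dependent. Our guarantees in expectation allow this, but the variance bound does not allow arbitrary dependence. We also do not know the best power of the logarithm in Theorem 3, or the number of instances that theorem requires.

## Appendix A: Estimating an Exponential from Neighbors

Let $e_r$ be the $r$-th elementary symmetric polynomial, $(b)_r=b(b-1)\cdots(b-r+1)$, and $T_m(w)=\sum_{r\le m}w^r/r!$. For $z\in\mathbb C^b$, define
$$B(z):=\sum_{r=0}^b\frac{b^r}{(b)_r}\,e_r(z).$$
This is the polar form of $T_b(bx)$, that is, the unique symmetric multi-affine polynomial with $B(x,\dots,x)=T_b(bx)$ (Ramshaw, 1989). We need to control it off the diagonal. Write $\bar z$ for the mean of the coordinates of $z$.

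**Lemma 1.** *We always have $|B(z)|\le\prod_j(1+e|z_j|)$. If $|\bar z|\le1/50$, then*
$$\big|B(z)e^{-\sum_jz_j}\big|\le\exp\Big(C\sum_j|z_j-\bar z|^2+2^{-b}\Big).$$

**Proof.** The first claim follows from $b^r/(b)_r\le r^r/r!\le e^r$.

Put $u_j=z_j-\bar z$ and $w=b\bar z$. Then
$$B(z)=\sum_{r=0}^b\frac{b^r}{(b)_r}\,T_{b-r}(w)\,e_r(u).\tag{3}$$
To see this, hold $\bar z$ fixed and let $u$ vary freely. Both sides are symmetric and multi-affine in $u$, and they agree on the diagonal by Taylor's formula.

The derivative of $T_m(w)e^{-w}$ is $-w^me^{-w}/m!$. Since $|w|\le b/50$, for $m\ge b/2$ we get
$$|T_m(w)e^{-w}-1|\le\frac{|w|^{m+1}e^{|w|}}{(m+1)!}\le(e/25)^{b/2}e^{b/50}\le2^{-b}.$$
For $r>b/2$, we have $|T_{b-r}(w)e^{-w}|\le e^{2|w|}\le e^r$. Thus $|T_{b-r}(w)e^{-w}|\le e^r$ for all $r\ge1$.

Since $e_1(u)=0$, every complex $\zeta$ satisfies
$$\Big|\prod_j(1+\zeta u_j)\Big|^2=\prod_j\big(1+2\operatorname{Re}(\zeta u_j)+|\zeta u_j|^2\big)\le e^{|\zeta|^2\|u\|_2^2}.$$
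Cauchy's estimate now gives $|e_r(u)|\le(e\|u\|_2^2/r)^{r/2}$. With $a=e^5\|u\|_2^2$, Equation (3) yields
$$|B(z)e^{-w}|\le1+2^{-b}+\sum_{r\ge2}(a/r)^{r/2}.$$
The term with $r=2j$ is at most $a^j/j!$. The term with $r=2j+1$ is at most $a^j/j!+a^{j+1}/(j+1)!$. So the sum is at most $3(e^a-1)\le e^{3a}-1$, which proves the claim. $\square$

Now let $Y_1,\dots,Y_n$ be independent real variables with means $y_j$ and variances at most $v$. Partition the indices into blocks $G$, and set
$$F(t):=\prod_GB\big((tY_j)_{j\in G}\big),\qquad S:=\sum_jy_j,$$
$$R:=\sum_G\sum_{j\in G}(y_j-\bar y_G)^2,\qquad\tau:=\sum_G2^{-|G|}.$$
Here $F$ is a real polynomial in $t$, computable from the $Y_j$, with $F(0)=1$.

**Lemma 2.** *For complex $t$ with $|t|\max_j|y_j|\le1/100$,*
$$|\mathbb E F(t)e^{-tS}|\le e^{C|t|^2R+\tau},\qquad
\mathbb E|F(t)e^{-tS}|^2\le e^{C|t|^2R+2\tau}(1+C|t|^2v)^n.$$

**Proof.** By independence, it suffices to treat one block, of length $b$. Put $z=ty$. Since $\mathbb EB(tY)=B(z)$, the first bound is Lemma 1.

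For the second, expand $B(z+x)=\sum_T\beta_T\prod_{j\in T}x_j$. Let $a=|t|\sqrt v$, and let $\xi$ be a vector of independent uniform signs. Distinct products of independent centered variables are orthogonal, so
$$\mathbb E|B(tY)|^2\le\sum_T|\beta_T|^2a^{2|T|}=\mathbb E_\xi|B(z+\mathrm ia\xi)|^2.$$

If $a\le1/100$, apply the second part of Lemma 1 to $z+\mathrm ia\xi$. Its centered sum of squares is at most $2\sum_j|z_j-\bar z|^2+2ba^2$, and $|e^{\mathrm ia\sum_j\xi_j}|=1$. The claim follows because $e^{Ca^2}\le1+C'a^2$ in this range.

If $a>1/100$, the first part of Lemma 1 gives
$$\big|B(z+\mathrm ia\xi)e^{-\sum_jz_j}\big|^2\le\big((1+2ea)e^{1/100}\big)^{2b}\le(1+Ca^2)^b.\qquad\square$$

**Slowly varying inputs.** Call the inputs *$H$-regular* if $n$ is a power of two, $|y_j|\le H$, and $|y_{j+1}-y_j|\le H/n$. For such inputs we use consecutive blocks of length $b$, where $b$ is the power of two in $[n^{1/4},2n^{1/4})$. Then
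$$R\le n(bH/n)^2\le4H^2n^{-1/2},\qquad\tau=(n/b)2^{-b}\le Cn^{-1/2}.$$
Hence, for $|t|\le1/(100H)$,
$$|\mathbb EF(t)e^{-tS}|\le e^{C/\sqrt n},\qquad
\mathbb E|F(t)e^{-tS}|^2\le e^{C/\sqrt n}(1+C|t|^2v)^n.\tag{4}$$

## Appendix B: From Exponentials to Distributions

As in kernel deconvolution (Stefanski and Carroll, 1990), we build a signed density whose expectation is concentrated near the target. Our exponentials are only approximate, so we need a kernel that stays nonnegative when perturbed.

**Lemma 3.** *There is a bounded smooth probability density $k$ with $|k^{(r)}|\le k$ for all $r\ge0$ and $\int_{|y|>u}k\le Ce^{-c\sqrt u}$ for all $u\ge0$.*

**Proof.** We use a standard fact: there is a real function $f$ whose Fourier transform is compactly supported and equals $1$ near $0$, and which satisfies $|f(x)|+|f'(x)|\le Ce^{-c|x|^{2/3}}$. One takes $\hat f$ to be an even cutoff of Gevrey order $3/2$ (Hörmander, 1990, §§1.3–1.4).

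Let $w(x)=e^{\sqrt{|x|}}$, so that $w(x+y)\le w(x)w(y)$. Let $k_1$ be the probability density proportional to $f^2*(1/w)$. It is bounded, its Fourier transform has compact support, and
$$k_1(y-x)\le w(x)k_1(y),\qquad\int k_1\sqrt w<\infty.$$
For a large constant $a$, the function $g(x)=af(ax)$ satisfies $k_1=k_1*g$. Therefore $k_1^{(r)}=k_1*(g')^{*r}$. It follows that $|k_1^{(r)}|\le A^rk_1$, where $A=\int|g'|w<\infty$. Take $k(y)=k_1(y/A)/A$. The tail bound is Markov's inequality. $\square$

Write $k_\lambda(y)=k(y/\lambda)/\lambda$.

**Lemma 4.** *Let $F$ be a random real polynomial with bounded degree and coefficients, and with $F(0)=1$. Suppose that $S\in\mathbb R$, $A\ge1$, and $|\mathbb EF(t)e^{-tS}|\le A$ for complex $|t|\le1/d$. Put $\lambda=(A+1)d$ and*
$$Z(y):=F(-\partial_y)\,k_\lambda(y).$$
*Then $\mathbb EZ$ is a probability density and $\mathbb EZ(y)\le2k_\lambda(y-S)$. If also $\mathbb E|F(t)e^{-tS}|^2\le M$ on that disc, then $\mathbb E\|Z\|_1^2\le4M$.*

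Computing $Z$ does not require knowing $S$.

**Proof.** Expand the entire function $F(t)e^{-tS}=\sum_r\psi_rt^r$, where $\psi_0=1$. Since $|k_\lambda^{(r)}|\le\lambda^{-r}k_\lambda$, Taylor's formula gives $e^{-S\partial}k_\lambda=k_\lambda(\cdot-S)$, and all the series involved converge absolutely. Thus
$$Z(y)=\sum_{r\ge0}(-1)^r\psi_r\,k_\lambda^{(r)}(y-S).$$
Cauchy's estimate gives $|\mathbb E\psi_r|\le Ad^r$. Therefore
$$|\mathbb EZ(y)-k_\lambda(y-S)|\le k_\lambda(y-S)\sum_{r\ge1}A(A+1)^{-r}=k_\lambda(y-S).$$
Also $\int Z=F(0)=1$, which proves the first claim.

Under the second assumption, Cauchy's formula gives $\mathbb E|\psi_r|^2\le Md^{2r}$. Since $\|Z\|_1\le\sum_r|\psi_r|\lambda^{-r}$, Minkowski's inequality gives $(\mathbb E\|Z\|_1^2)^{1/2}\le2\sqrt M$. $\square$

Together, Lemmas 3 and 4 give, for $0<\varepsilon\le1/2$,
$$\int_{|y-S|>C\lambda\log^2(1/\varepsilon)}\mathbb EZ(y)\,dy\le\varepsilon.\tag{5}$$

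## Appendix C: Proof of Theorem 1

We first estimate the exponential of the accuracy at a single size.

**Lemma 5.** *Let $U_1,\dots,U_m\in[0,1]$ be independent, with means $u_j$ and variances at most $\sigma^2$. Suppose $m\ge4$, $H\ge1/m$, and $|u_{j+1}-u_j|\le H$. From the $U_j$ we can compute a real polynomial $F$ with $F(0)=1$ such that, for complex $|t|\le c/H$,*
$$|\mathbb EF(t)e^{-tu_1}|\le C,\qquad\mathbb E|F(t)e^{-tu_1}|^2\le Ce^{C\sigma/H}.$$

**Proof.** Let $J$ be the largest integer with $4\cdot2^J\le m$, so $2^{-J}\le8H$. For $0\le\ell\le J$ and $n=2^\ell$, split $U_{2n+1},\dots,U_{4n}$ into $n$ adjacent pairs. In pair $j$, an independent fair coin names one variable $U^{\rm in}_{\ell,j}$ and the other $U^{\rm out}_{\ell,j}$. Define
$$Y_{\ell,j}=2^{-\ell}\Big(U^{\rm out}_{\ell,j}-\tfrac12U^{\rm in}_{\ell+1,2j-1}-\tfrac12U^{\rm in}_{\ell+1,2j}\Big)\quad(\ell<J),\qquad Y_{J,j}=2^{-J}U^{\rm out}_{J,j}.$$

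Fix the coins $\omega$. No variable is used twice, so all the $Y_{\ell,j}$ are independent. At level $\ell$, their variances are at most $2\sigma^2/4^\ell$.

The inputs at each level are $8H$-regular. For $\ell<J$, all indices involved lie in $(2n,8n]$, so the means have size at most $6H$. For $\ell=J$, they have size at most $2^{-J}\le8H$. Increasing $j$ by one moves the "out" index by at most $3$ and each "in" index by at most $5$, so consecutive means differ by at most $8H/n$.

Let $F_\omega$ be the product over levels of the polynomials in (4), and let $S_\omega$ be the sum of all the means. Since $\sum_\ell2^{-\ell/2}<\infty$, for $|t|\le1/(800H)$ we have
$$|\mathbb E_UF_\omega(t)e^{-tS_\omega}|\le C$$
and
$$\mathbb E_U|F_\omega(t)e^{-tS_\omega}|^2\le C\exp\Big(\sum_\ell2^\ell\log\Big(1+\frac{C\sigma^2}{H^24^\ell}\Big)\Big)\le Ce^{C\sigma/H}.$$
The last step uses
$$\sum_{\ell\ge0}2^\ell\log(1+a^2/4^\ell)\le2\int_0^\infty\log(1+a^2/x^2)\,dx=2\pi a.$$

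The means telescope:
$$S_\omega=\mathbb E_UU^{\rm out}_{0,1}+\sum_{\ell=1}^J2^{-\ell}\sum_j\mathbb E_U\big[U^{\rm out}_{\ell,j}-U^{\rm in}_{\ell,j}\big].$$
The first term is within $3H$ of $u_1$. The rest is a weighted sum of independent uniform signs, whose squared weights total at most $\sum_{\ell\ge1}2^\ell(H/2^\ell)^2\le H^2$. Hence $\mathbb E_\omega\exp(2|t||S_\omega-u_1|)\le C$.

Set $F=\mathbb E_\omega F_\omega$. The first claim follows from the triangle inequality, and the second from Jensen's inequality. $\square$

**Proof of Theorem 1.** Fix an integer $n_0\ge1$, to be chosen below, and put $H=8n_0h$.

Suppose first that $K\ge16n_0$. Start at $s$, move toward the farther end of $\{1,\dots,K\}$, and keep only the odd sizes. There are at least $\lfloor K/4\rfloor$ of them. Average consecutive groups of $n_0$ outcomes to obtain $m=\lfloor K/(4n_0)\rfloor\ge4$ independent variables.

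These variables have variances at most $1/n_0$. Their means move by at most $2n_0h$ per step, and the first mean is within $H$ of $p^s$. Also $1/m\le8n_0/K\le H$. Lemma 5 therefore gives a polynomial $F_s$, and its bounds still hold with $p^s$ in place of $u_1$.

Build $F_{s'}$ in the same way from the even sizes, and put $F(t)=F_{s'}(t)F_s(-t)$. By independence, for $|t|\le c/H$,
$$|\mathbb EF(t)e^{-t\Delta}|\le C,\qquad\mathbb E|F(t)e^{-t\Delta}|^2\le C\exp\Big(\frac{C}{hn_0^{3/2}}\Big).\tag{6}$$
If $K<16n_0$, then $H\ge1/2$, and $F=1$ satisfies (6).

Choose $n_0=\lceil(C'/(h\log N))^{2/3}\rceil$ with $C'$ large. Then $H\le C\rho$, and the second bound in (6) is at most $C\sqrt N$. Lemma 4 gives a signed density $Z_i$ for each instance, with $\lambda\le C\rho$ and $\mathbb E\|Z_i\|_1^2\le C\sqrt N$. Define
$$\hat D:=\frac1N\sum_i\int_{-\infty}^{-\delta/2}Z_i(y)\,dy-\varepsilon.$$
Each integral has expectation in $[0,1]$. By (5), this expectation is at most $\varepsilon$ when $\Delta_i\ge0$, and at least $1-\varepsilon$ when $\Delta_i<-\delta$. Linearity of expectation proves both inequalities. For independent instances, $\operatorname{Var}\hat D\le C\sqrt N/N$.

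Finally, estimate the distribution function at $x$ by $N^{-1}\sum_i\int_{-\infty}^xZ_i$. Its absolute bias, integrated over $x$, is at most $2\int|y|k_\lambda(y)\,dy\le C\rho$. Its standard deviation is at most $CN^{-1/4}$ at each $x$. This proves the last claim. $\square$

## Appendix D: Proof of Theorem 2

We use the standard method of two priors with matching moments (Cai and Low, 2011; Tian et al., 2017).

**Lemma 6.** *For each integer $D\ge1$, there are distributions $\mu,\mu'$ on $[-1,1]$ with the same first $D$ moments such that*
$$\mu\big(\theta<-\tfrac1{4D}\big)\ge0.45,\qquad\mu'(\theta<0)\le0.25.$$

**Proof.** Let
$$\Phi(x)=\frac{\sin^2((D+1)x/2)}{(D+1)\sin^2(x/2)}$$
be the Fejér kernel, which has degree $D$ and mean $1$. Put $m=2D+2$ and $x_j=a+2\pi j/m$ for $0\le j<m$. Let $\mu_a$ put mass $\Phi(x_j)/m$ at $\sin x_j$.

For $r\le D$, the trigonometric polynomial $\Phi(x)\sin^rx$ has degree less than $m$. Its average over the $x_j$ therefore equals its mean over the circle. So each $\mu_a$ is a probability distribution, and its first $D$ moments do not depend on $a$.

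The distribution $\mu'=\mu_0$ is symmetric and has mass at least $1/2$ at zero. For $a=-1/(D+1)$, the distribution $\mu=\mu_a$ has mass at least $2\sin^2(1/2)>0.45$ at $\sin a<-1/(4D)$. $\square$

**Proof of Theorem 2.** We construct curves $p_\theta\in\mathrm{Smooth}(h)$ with $\Delta=\eta\theta$. We draw $\theta$ independently for each instance, either from $\mu$ or from $\mu'$. It suffices to make the two distributions of all outcomes $1/N$-close in total variation, with $\eta/(4D)\ge c\rho$.

To see why, suppose that (1) holds. By the law of large numbers, $\hat L>0.3$ with probability at least $2/3-o(1)$ under $\mu$. Likewise, $\hat L<0.3$ with probability at least $2/3-o(1)$ under $\mu'$. The $o(1)$ terms depend only on $N$, so this is a contradiction for $N\ge N_0$.

*The term $h$.* Some size $s'>K/2$ receives at most two runs. Let $p_\theta$ equal $1/2$ everywhere, except that $p_\theta^{s'}=1/2+h\theta/2$. Every outcome probability is a polynomial of degree at most $2$ in $\theta$. With $D=2$, the two outcome distributions are identical, and $\eta/(4D)=h/16$.

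*The term $(h/\log^2N)^{1/3}$.* Let $D=\lceil4\log N\rceil$ and $\eta=(hD/200)^{1/3}$. If $\eta<h$ or $\eta>1/4$, then $(h/D^2)^{1/3}\le6h$, and the first construction already suffices. Otherwise, set
$$p_\theta^s=\tfrac12+\eta\theta w_s,\qquad w_s=\big(1-|s-s'|h/\eta\big)_+.$$
These curves lie in $\mathrm{Smooth}(h)$. For $s'>K/2$ we have $s'-1\ge K/4\ge\eta/h$. So $w_1=0$ and $\Delta=\eta\theta$.

Each run has positive weight for at most $3\eta/h$ choices of $s'$. By averaging, we can choose $s'>K/2$ so that at most $6\eta/h$ runs have positive weight. Writing $s(j)$ for the size of run $j$, we get
$$a:=\sum_j(2\eta w_{s(j)})^2\le24\eta^3/h=0.12D.$$

Encode the outcomes of one instance as signs $\xi_j$. Their density with respect to the uniform distribution is $\prod_j(1+2\eta\theta w_{s(j)}\xi_j)$. In the difference of the two mixtures, all terms of degree at most $D$ cancel. By orthogonality, the squared $L^2$ norm of the difference is at most
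$$4\sum_{r>D}\frac{a^r}{r!}\le4\sum_{r>D}3^{-r}=2\cdot3^{-D}.$$
The total variation distance is thus at most $3^{-D/2}\le N^{-2}$ for one instance, and at most $1/N$ for all instances. Finally, $\eta/(4D)\ge c(h/\log^2N)^{1/3}$.

Taking the construction with the larger gap completes the proof. $\square$

## Appendix E: Proof of Theorem 3

We reconstruct the curve from dyadic summaries, as in the binary-tree method for noisy partial sums (Dwork et al., 2010).

**Formal Setup.** Let $L=\lceil\log_2K\rceil+1$, and let $m=2^J$ be the largest power of two not exceeding $K/L$. Split the sizes into $m$ consecutive groups of lengths $g_j\in\{\lceil K/m\rceil,\lfloor K/m\rfloor\}$, with the longer groups first. Then $L\le g_j\le2L$ and $J+1\le L$.

For $0\le\ell\le J$, let $X_{j,\ell}$ be the outcome at the $(\ell+1)$-th size of group $j$. Level $\ell$ uses only these outcomes. Hence summaries at different levels, or on disjoint intervals of groups, are independent.

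**Proof of (a).** Put $H=4Lh$. Accuracies in the same group or in adjacent groups differ by at most $H$. Let $a_j$ be the accuracy at the first size of group $j$.

For a dyadic interval $I$ of $2n=2^\ell$ groups, with $\ell\ge1$, let $d_I$ be the average of $a$ on the right half of $I$ minus its average on the left half. Use the inputs
$$Y_j=(X_{j+n,\ell}-X_{j,\ell})/n,\qquad j\text{ in the left half of }I.$$
They are $2H$-regular, and the sum of their means is within $2H$ of $d_I$.

For the overall average $\bar a$, use $Y_j=X_{j,0}/m$. These inputs are also $2H$-regular, because $1/m\le2L/K\le H$. The sum of their means is within $H$ of $\bar a$.

Equation (4) and Lemma 4 give a signed density for each of these $m$ summaries, with $\lambda=CH$. Form their product measure. By independence, its expectation is the product of their expectations, which is a probability measure. By (5) and a union bound, this measure gives mass at least $1-\varepsilon$ to the event that every coordinate is within $CH\log^2(K/\varepsilon)$ of its target.

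The inverse Haar transform has the form
$$a_j=\bar a+\sum_{I\ni j}\pm\,d_I/2,$$
with at most $L$ terms. Apply this linear map to the coordinates, and extend the result as a constant on each group. Let $Z_X$ be the image of the product measure under this map. On the event above, the resulting curve is within $CLH\log^2(K/\varepsilon)\le Ch\log^4(K/\varepsilon)$ of $p$ at every size.

**Proof of (b).** For a dyadic interval $I$ of $2^\ell$ groups, with $0\le\ell\le J$, the target is the sum of $p^s$ over all sizes in those groups. Use the inputs $Y_j=g_jX_{j,\ell}$ for $j\in I$. The sum of their means differs from the target by at most $2LV$. The means lie in $[0,2L]$. Since $g_j$ changes at most once, their total variation is at most $2LV+1\le3LV$.

Use one block if $|I|\le L$. Otherwise, use consecutive blocks with lengths between $L$ and $2L$. Then $\tau\le1$. Writing $\operatorname{osc}_G$ for the range of the means in block $G$, we have
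$$R\le2L\sum_G\operatorname{osc}_G^2\le2L\cdot2L\cdot3LV.$$
Lemma 2 therefore gives $|\mathbb EF(t)e^{-tS}|\le C$ for $|t|\le c/(L^{3/2}V)$. Lemma 4 applies with $\lambda=CL^{3/2}V$.

As before, the product of the $2m-1$ signed densities has a probability measure as its expectation. With mass at least $1-\varepsilon$, every coordinate is within $CL^{3/2}V\log^2(K/\varepsilon)$ of its target.

Each initial segment of groups is a disjoint union of at most $L$ dyadic intervals. Add the corresponding coordinates to estimate the cumulative sum of $p$ at each group boundary. Interpolate linearly inside groups, which adds error at most $2L$, and take successive differences to obtain a curve $q$. Let $Z_X$ be the image of the product measure under this linear map.

Every window sum is a difference of two cumulative sums. Hence, on the same event,
$$\|q-p\|_{\rm win}\le CL^{5/2}V\log^2(K/\varepsilon)\le CV\log^5(K/\varepsilon).\qquad\square$$
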